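# Optimization of Nearly Log-Concave Generalized Polynomials of Arbitrary Degree under $l^p$ Constraints

Claude

*Autonomous unpublished manuscript*

Let $P$ be a generalized polynomial with positive coefficients in which every variable occurs, and suppose that $\log P(y_1^{1/q},\dots,y_n^{1/q})$ lies between $W-L$ and $W$ on the positive cone, where $W$ is concave. It is shown that, for $p>q(1+70\sqrt L+eL)$, maximizing $P$ on the non-negative part of the $l_p$-sphere amounts to a concave problem with a unique solution, whatever the degree and the number of variables. The coefficient $e$ and the exponent $1/2$ are optimal. For symmetric tensors with entries in $[1,\kappa]$, the worst-case threshold for uniqueness, over all orders and dimensions, is found to be $(e+o(1))\log\kappa$ as $\kappa\to\infty$.

*Keywords:* constrained optimization, generalized polynomials, approximate concavity, fractional log-concavity, Perron-Frobenius theory

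## 1. Introduction

This paper studies when a non-negative generalized polynomial $P$ has a single *maximum* on the $l_p$-sphere although its degree is much larger than $p$. Baratchart, Berthod and Pottier [4] proved that, if $p\ge\deg P$, the substitution $\varphi_p(y)=(y_1^{1/p},\dots,y_n^{1/p})$ makes the problem concave, and they deduced a description of its solutions. We replace their bound on the degree by an assumption on the order of magnitude of $P$, namely that

$$\log P\circ\varphi_q\ \le\ W\ \le\ \log P\circ\varphi_q+L \tag{1.1}$$

on the positive cone, for some $q>0$, some $L\ge0$ and some concave function $W$. Our main result is that $\log P\circ\varphi_p$ is then *exactly* concave as soon as

$$p\ \ge\ q\,\Lambda(L),\qquad\text{where }\ \Lambda(L)=1+70\sqrt L+eL. \tag{1.2}$$

If the inequality is strict and every variable occurs in $P$, the *maximum* is unique. One may always take $q=\deg P$ and $L=0$, which gives back the range of exponents in [4]. Other choices can give much more, because (1.2) involves neither the degree nor the dimension. In the opposite direction, uniqueness can fail for every $p<q(1+\max(\sqrt L,eL))$.

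Section 2 compares (1.2) with the known criteria. Notation is set up in Section 3, and the concavity theorem is proved in Section 4. In Section 5 we apply it on the sphere and show to what extent it is sharp. Products of spheres are treated in Section 6, and an iteration converging to the *maximum* in Section 7.

## 2. Some motivations: thresholds that do not depend on the degree

By [4, Theorems 5.4 and 6.2], when $p\ge\deg P$ the *maximum* is unique and positive, provided that $P$ has no proper irreducible component which is homogeneous of degree $p$. For homogeneous polynomials, the question has since become part of the Perron-Frobenius theory of non-negative tensors. Friedland, Gaubert and Han [9] assume that the exponents are at least the order of the tensor. Gautier, Tudisco and Hein [12] allow degrees $h_j$ and exponents $p_j$ in several blocks of variables, under a condition that amounts to $\sum h_j/p_j\le1$.

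The closest earlier results below this threshold rely on Birkhoff's contraction ratio; see [10] for matrices and [11] for multilinear maps. For a symmetric tensor of order $h$ with entries in $[1,\kappa]$, Theorem 3.4 and Lemma 5.1 of [11] give uniqueness when

$$p>1+(h-1)\,\frac{\kappa-1}{\kappa+1}. \tag{2.1}$$

This bound is still linear in $h$.

Concavity of $\log P\circ\varphi_p$ has been studied in its own right, under the name of fractional log-concavity, by Alimohammadi, Anari, Shiragur and Vuong [1]. It holds with $p=1$ for Lorentzian polynomials [7]. It also holds for homogeneous polynomials without zeros in a product of sectors, with $p$ depending on the aperture [1, 2]. These are exact structural assumptions, and one would like to know what survives when $P$ only resembles such a polynomial $Q$.

If the *coefficients* of $P$ and $Q$ agree within a factor $\kappa$, the perturbation argument of Holley and Stroock [14] applies, at the cost of multiplying $p$ by $\kappa$ (see Remark 5.4). A logarithmic cost is known for a different quantity, the subgaussian constant of a restricted measure [6]. Condition (1.2) has a logarithmic cost with the best leading constant, and it only requires comparing *values*. For instance, (1.1) holds with $L=\log\kappa$ in the following situations.

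(a) We have $Q\le P\le\kappa Q$ on the positive cone, where $\log Q\circ\varphi_q$ is concave. One may take for $Q$ any product of positive powers of non-negative generalized polynomials of degree at most $q$.

(b) $P$ is homogeneous of degree $h$, and its values on the non-negative part of the $l_q$-sphere lie in $[a,\kappa a]$ for some $a>0$. This is (a) with $Q=a\|x\|_q^h$.

Vanishing coefficients are allowed. For even $h$, the polynomial $(x_1+x_2)^h+(x_1-x_2)^h$ satisfies (b) with $q=1$ and $\kappa=2$, so (1.2) holds for $p\ge62$ and all $h$, while (2.1) does not apply.

## 3. Preliminaries and notations

We write $\mathbb R^n_+$ for the non-negative cone, $\mathcal P_n$ for its interior, and $S^n_{p,+}=\{x\in\mathbb R^n_+;\ \sum x_i^p=1\}$. Products, quotients, powers and logarithms of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. From now on, a *generalized polynomial* is a function

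$$P(x)=\sum_{\alpha\in A}c_\alpha x^\alpha,\qquad x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n},$$

where $A\subset\mathbb R^n_+$ is finite, $c_\alpha>0$ and $0^0=1$. *We always assume that every variable occurs in $P$.* The degree of $P$ is $\max_{\alpha\in A}\sum_i\alpha_i$. We call $P$ *$(q,L)$-concave* if (1.1) holds for some concave $W:\mathcal P_n\to\mathbb R$.

For $\theta\in\mathbb R^n$, put $F(\theta)=\log P(e^\theta)$ and define a probability on $A$ by

$$\mu_\theta(\alpha)=c_\alpha e^{\langle\alpha,\theta\rangle-F(\theta)}.$$

Let $\mathcal M$ be the closure of this family; it is compact. Given $\mu\in\mathcal M$, we regard $\alpha$ as a random vector with law $\mu$, mean $m$ and covariance matrix $C$. For $\mu=\mu_\theta$ we have $m=\nabla F(\theta)\in\mathcal P_n$ and $C=D^2F(\theta)$.

If $X$ is an affine function of $\alpha$, the probability proportional to $e^{tX}\mu$ again belongs to $\mathcal M$. We say that it is obtained by *tilting* $\mu$ by $X$. For any function $f$ of $\alpha$, the corresponding expectations satisfy, at $t=0$,

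$$\frac{d}{dt}\mathbb E_tf=\operatorname{Cov}(X,f),\qquad\text{and, if }\mathbb EX=0,\qquad\frac{d^2}{dt^2}\mathbb E_tf=\operatorname{Cov}(X^2,f). \tag{3.1}$$

The *index* $\rho(P)$ is the least $r\ge0$ such that $C\preceq r\operatorname{diag}(m)$ for all $\mu\in\mathcal M$, in the sense of quadratic forms. Its connection with concavity is standard [1, 3].

**Lemma 3.1.** *We have $\rho(P)\le\deg P$ and $\rho(P\circ\varphi_q)=\rho(P)/q$. For $p>0$, the function $\log P\circ\varphi_p$ is concave on $\mathcal P_n$ if and only if $p\ge\rho(P)$, and it is strictly concave if $p>\rho(P)$.*

**Proof.** The first assertion follows from $\langle\alpha,u\rangle^2\le(\sum\alpha_i)\langle\alpha,u^2\rangle$. Composing with $\varphi_q$ replaces $\alpha$ by $\alpha/q$, whence the second. Finally, if $B$ is the Hessian of $\log P\circ\varphi_p$ at $y=e^{p\theta}$, then

$$p^2\operatorname{diag}(y)\,B\operatorname{diag}(y)=C-p\operatorname{diag}(m).\qquad\square$$

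**Lemma 3.2.** *$P$ is $(1,L)$-concave if and only if*

$$\sum_ks_k\log\mathbb E\,z_k^{\,\alpha}\ \le\ L \tag{3.2}$$

*for every $\mu\in\mathcal M$ and every finite convex combination $\sum s_kz_k=\mathbf 1$ with $s_k>0$ and $z_k\in\mathbb R^n_+$. In that case, $P\circ\varphi_b$ is $(1,L/b)$-concave for every $b\ge1$.*

**Proof.** If $W$ exists, then

$$\sum s_k\log P(y_k)\le\log P(y)+L$$

for every convex combination $y=\sum s_ky_k$ in $\mathcal P_n$. Conversely, if this inequality always holds, the supremum of its left-hand side over all representations of $y$ defines a suitable concave $W(y)$.

With $y=e^\theta$ and $y_k=yz_k$, the inequality is (3.2) for $\mu_\theta$ and positive $z_k$. The general case follows by continuity, upon replacing $z_k$ by $(1-\epsilon)z_k+\epsilon\mathbf 1$. The last assertion results from Jensen's inequality $\mathbb Ez^{\alpha/b}\le(\mathbb Ez^\alpha)^{1/b}$. $\square$

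## 4. From approximate to exact concavity

Our aim is to bound $r=\rho(P)$ in terms of $L$. The difficulty is that a large covariance may be due to events of very small probability under $\mu$, which hardly affect the left-hand side of (3.2). We therefore first show that the index is nearly attained at a place where this does not happen.

As in the semidefinite relaxation of [13], we test the covariance against vectors rather than scalars. Let $\mathcal V$ be the set of $n$-tuples $v=(v_1,\dots,v_n)$ of vectors of $\mathbb R^n$ with Euclidean norm $|v_i|\le1$. For $\mu\in\mathcal M$, $v\in\mathcal V$ and $p>0$, put

$$Z=\sum_i(\alpha_i-m_i)v_i,\qquad V=\sum_i\alpha_i|v_i|^2,\qquad T=\mathbb E|Z|^2,\qquad M=\mathbb EV,$$

$$G_p(\mu,v)=T-pM-M^2,\qquad\lambda=p+2M,\qquad Y=|Z|^2-\lambda V.$$

By the definition of the index, $T\le rM$.

**Lemma 4.1.** *Suppose that $v$ maximizes $G_p(\mu,\cdot)$ on $\mathcal V$ and that $M>0$. Then*

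$$T\ge\lambda M,\qquad\operatorname{Var}V\le T,\qquad\operatorname{Cov}(V,Y)\ge\frac TM\,(T-\lambda M-M^2). \tag{4.1}$$

**Proof.** The function $G_p$ depends on $v$ only through the Gram matrix $\Gamma$, which ranges over the convex set $\{\Gamma\succeq0,\ \Gamma_{ii}\le1\}$. Its gradient at the optimum is $H=C-\lambda\operatorname{diag}(m)$. Hence the optimal $\Gamma$ also maximizes the linear function $\operatorname{tr}(H\,\cdot)$ on this set.

The dual of the latter program is to minimize $\sum\gamma_i$ subject to $\gamma_i\ge0$ and $H\preceq\operatorname{diag}(\gamma_i)$. Both programs are strictly feasible, so they have optimal solutions and equal values [17]. For a dual optimum, complementary slackness gives

$$\gamma:=\sum\gamma_i=T-\lambda M,\qquad\gamma_i=0\text{ unless }|v_i|=1,\qquad(\operatorname{diag}(\gamma_i)-H)\Gamma=0.$$

The first relation shows that $T\ge\lambda M$. The last one means that

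$$\mathbb E[\alpha_iZ]=\sum_jC_{ij}v_j=(\lambda m_i+\gamma_i)v_i. \tag{4.2}$$

In particular, $\gamma_i=0$ whenever $m_i=0$.

Set $w_i=|v_i|^2$ and $M'=\sum m_iw_i^2\le M$. Testing $H\preceq\operatorname{diag}(\gamma_i)$ on the vector $w$, we get

$$\operatorname{Var}V\le\lambda M'+\gamma\le T.$$

By the Cauchy-Schwarz inequality, $m_i\,\mathbb E[\alpha_i|Z|^2]\ge|\mathbb E[\alpha_iZ]|^2$. Thus (4.2) yields

$$\mathbb E[V|Z|^2]\ \ge\ \sum_{m_i>0}\frac{w_i^2(\lambda m_i+\gamma_i)^2}{m_i}\ =\ \lambda^2M'+2\lambda\gamma+\sum_{\gamma_i>0}\frac{\gamma_i^2}{m_i}.$$

The last sum is at least $\gamma^2/M$, because $\sum_{\gamma_i>0}m_i\le M$. Consequently

$$\operatorname{Cov}(V,Y)=\mathbb E[V|Z|^2]-MT-\lambda\operatorname{Var}V\ \ge\ \lambda\gamma+\frac{\gamma^2}M-MT\ =\ \frac TM(\gamma-M^2).\qquad\square$$

Keeping $v$ fixed, denote by $\partial_V$ the first derivative under tilting by $V$. Denote by $\Delta$ the sum of the second derivatives under tilting by the coordinates $Z_1,\dots,Z_n$ of $Z$.

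**Lemma 4.2.** *Under the assumptions of Lemma 4.1,*

$$\partial_VG_p=\operatorname{Cov}(V,Y),\qquad\Delta G_p\ge\operatorname{Var}Y+\lambda\operatorname{Cov}(V,Y)-4T^2. \tag{4.3}$$

**Proof.** If $Z$ is kept centered with respect to the initial measure, then along a tilting $T$ becomes $\mathbb E_t|Z|^2-|\mathbb E_tZ|^2$ and $M$ becomes $\mathbb E_tV$. So (3.1) gives the first formula, and also

$$\Delta G_p=\operatorname{Cov}(|Z|^2,Y)-2\sum_{k,l}(\mathbb EZ_kZ_l)^2-2\sum_k\operatorname{Cov}(Z_k,V)^2.$$

The first sum is at most $T^2$, and the second is at most $T\operatorname{Var}V\le T^2$. It remains to write $|Z|^2=Y+\lambda V$. $\square$

**Lemma 4.3.** *Let $0<p<r$ and $g(p)=\max_{\mathcal M\times\mathcal V}G_p$. Then $g(p)\ge(r-p)^2/8$, and every maximizing pair satisfies*

$$M\ge\frac{r-p}4,\qquad T\ge(p+2M)M,\qquad\mathbb E|Z|^4\le\Big(7+\frac pM\Big)T^2. \tag{4.4}$$

**Proof.** The function $g$ is convex on $(0,\infty)$, being a *maximum* of affine functions, and $g(r)=0$. For $p<r$, some pair has $T>pM$, and scaling $v$ down shows that $g(p)>0$. A maximizing pair therefore has $T>0$ and $M>0$.

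Since $\mathcal M$ is stable under tilting, we have $\partial_VG_p=0$ and $\Delta G_p\le0$ at such a pair. By (4.3),

$$\operatorname{Cov}(V,Y)=0,\qquad\operatorname{Var}Y\le4T^2. \tag{4.5}$$

Now (4.1) gives $T-\lambda M\le M^2$, that is, $g(p)\le2M^2$.

On the other hand, $g(p')\ge g(p)-(p'-p)M$ for all $p'$. Wherever $g$ is differentiable on $(0,r)$, we thus have $g'=-M\le-\sqrt{g/2}$, or $(\sqrt g)'\le-1/\sqrt8$. The function $\sqrt g$ is locally Lipschitz on $(0,r)$ and continuous at $r$. Integrating, we obtain $g(p)\ge(r-p)^2/8$, and hence $M\ge(r-p)/4$.

The second inequality in (4.4) is part of (4.1). Finally, by (4.5) and (4.1),

$$\mathbb E|Z|^4=T^2+\operatorname{Var}Y+\lambda^2\operatorname{Var}V\le5T^2+\lambda^2T\le\Big(5+\frac\lambda M\Big)T^2.\qquad\square$$

Assumption (1.1) has not been used so far. We first exploit it for small $L$, by a penalized maximum principle in the manner of Omori [15]. Following a covariance under random tiltings is also the idea behind stochastic localization (see [8]).

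**Proposition 4.4.** *If $P$ is $(1,L)$-concave and $r=\rho(P)>1$, then $(r-1)^2\le20\,Lr^2$.*

**Proof.** Fix $c>5r^2/2$ and $\epsilon>0$, and let $\omega(\theta)=(1+|\theta|^2)^{1/2}$. Consider

$$\Psi(\theta,v)=G_1(\mu_\theta,v)+c\,[F(\theta)-W(e^\theta)]-\epsilon\,\omega(\theta).$$

The first two terms are continuous and bounded, so $\Psi$ attains its *maximum* at some $(\theta_\epsilon,v_\epsilon)$. This point remains a *maximum* if we replace $W$ by an affine majorant $\ell$ that agrees with $W$ at $e^{\theta_\epsilon}$. Freeze $v=v_\epsilon$, and apply to the resulting smooth function of $\theta$ the operator

$$\mathcal L=\sum_{i,j}\langle v_i,v_j\rangle\frac{\partial^2}{\partial\theta_i\partial\theta_j}-\sum_i|v_i|^2\frac{\partial}{\partial\theta_i}=\Delta-\partial_V.$$

The result is non-positive at $\theta_\epsilon$. The operator $\mathcal L$ annihilates each $e^{\theta_i}$, hence also $\ell(e^\theta)$. Moreover $\mathcal LF=T-M$, and $|\mathcal L\omega|\le K$ for a constant $K$ depending only on $n$. Thus, at $(\theta_\epsilon,v_\epsilon)$,

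$$\mathcal LG_1+c\,(T-M)\le K\epsilon. \tag{4.6}$$

Suppose that $M>0$ at this point. Lemmas 4.1 and 4.2 apply with $\lambda=1+2M$. They give $T-M\ge2M^2$ and $\operatorname{Cov}(V,Y)\ge-TM$. We also have $2M\le T/M\le r$, whence $2T\le r^2$. Therefore

$$\mathcal LG_1\ge2M\operatorname{Cov}(V,Y)-4T^2\ge-2TM^2-4T^2\ge-5r^2M^2.$$

From (4.6) we get $(2c-5r^2)M^2\le K\epsilon$, which is also true if $M=0$. Hence the value $M_\epsilon$ of $M$ at $(\theta_\epsilon,v_\epsilon)$ tends to $0$ with $\epsilon$.

For any fixed $(\theta,v)$, we have

$$G_1(\mu_\theta,v)-cL-\epsilon\,\omega(\theta)\le\Psi(\theta_\epsilon,v_\epsilon)\le rM_\epsilon.$$

Letting $\epsilon\to0$ gives $g(1)\le cL$. We conclude by Lemma 4.3, letting $c$ decrease to $5r^2/2$. $\square$

For large $L$ we need a two-point inequality, which is the source of the constant $e$. For $a,b\in\mathbb R^n_+$ and $0<s<1$, put $m(s)=sa+(1-s)b$ and

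$$D_{a,b}(s)=\sum_i\Big[s\,a_i\log\frac{a_i}{m_i(s)}+(1-s)\,b_i\log\frac{b_i}{m_i(s)}\Big],$$

where terms with a vanishing factor $a_i$ or $b_i$ are zero.

**Lemma 4.5.** *If $D_{a,b}\le K$ on $(0,1)$, then for every $u\in\mathbb R^n$*

$$|\langle a-b,u\rangle|\le\sqrt{eK}\,\Big(\sqrt{\langle a,u^2\rangle}+\sqrt{\langle b,u^2\rangle}\Big).$$

**Proof.** Discard the indices with $a_i=b_i=0$, and let

$$\chi(s)=-D_{a,b}''(s)=\sum_i\frac{(a_i-b_i)^2}{m_i(s)}.$$

As $D_{a,b}$ tends to $0$ at both endpoints and $s(1-s)\chi(s)$ is bounded,

$$D_{a,b}(s)=(1-s)\int_0^s\tau\chi(\tau)\,d\tau+s\int_s^1(1-\tau)\chi(\tau)\,d\tau.$$

We claim that $t(1-t)\chi(t)\le eK$ for $0<t<1$. By symmetry we may assume $t\le1/2$. For $\tau\le t$ we have $m(\tau)\le\frac{1-\tau}{1-t}m(t)$, so $\chi(\tau)\ge\frac{1-t}{1-\tau}\chi(t)$. Similarly, $\chi(\tau)\ge\frac t\tau\chi(t)$ for $\tau\ge t$. Integrating these bounds, we find for $s\ge t$ that

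$$D_{a,b}(s)\ge t\chi(t)\,\big[-s\log s-(1-s)\psi(t)\big],$$

where

$$\psi(t)=1+\frac{1-t}t\log(1-t)=\sum_{k\ge1}\frac{t^k}{k(k+1)}.$$

It suffices to choose $s\ge t$ so that the bracket is at least $(1-t)/e$. Take $s=1/e$ for $t\le1/3$, and $s=1/2$ for $1/3\le t\le1/2$. Since $\psi$ is convex, only the endpoints need checking. There is equality at $t=0$. As $\psi(1/3)<0.19$, the bracket exceeds $0.247>2/(3e)$ at $t=1/3$ for both values of $s$. As $\psi(1/2)<0.31$, it exceeds $0.19>1/(2e)$ at $t=s=1/2$. This proves the claim.

By the Cauchy-Schwarz inequality,

$$\langle a-b,u\rangle^2\le\chi(t)\langle m(t),u^2\rangle\le eK\Big(\frac{\langle a,u^2\rangle}{1-t}+\frac{\langle b,u^2\rangle}t\Big),$$

and we take the infimum over $t$. $\square$

The next proof passes from pairs of points to a whole distribution. This step was suggested by the theorem of Ordentlich and Polyanskiy [16] that the strong data processing constant of a channel is determined by pairs of inputs.

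**Proposition 4.6.** *If $P$ is $(1,L)$-concave and $r=\rho(P)\ge1$, then $r<eL+3e\log r+4$.*

**Proof.** Fix $\mu\in\mathcal M$, $u\in\mathbb R^n$ and an integer $N\ge2$, and put $X=\langle\alpha-m,u\rangle$. We first show that

$$\mathbb EX^2\le e(L+\log N)\langle m,u^2\rangle+\sqrt{2\,\mathbb EX^4/N}. \tag{4.7}$$

Order $A$ according to the values of $X$, and cut $\mu$ into $N$ consecutive pieces of equal mass, splitting atoms if necessary. This writes $\mu=\frac1N\sum_j\nu_j$, where the $\nu_j$ are probabilities and the values of $X$ under $\nu_j$ do not exceed those under $\nu_{j+1}$. Let $\mathbb E_j$ denote expectation under $\nu_j$, and let $a_j=\mathbb E_j\alpha$.

For $z\in\mathbb R^n_+$, the arithmetic-geometric mean inequality gives $\mathbb Ez^\alpha\ge z^{a_j}/N$. Apply (3.2) with weights $s$ and $1-s$ to the two points

$$\frac{a_j}{sa_j+(1-s)a_k},\qquad\frac{a_k}{sa_j+(1-s)a_k},$$

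where $0/0$ is read as $1$. We obtain $D_{a_j,a_k}(s)\le L+\log N$.

By Lemma 4.5, the closed intervals with centers $\mathbb E_jX$ and radii $\sqrt{e(L+\log N)\langle a_j,u^2\rangle}$ meet pairwise. They therefore have a common point $\xi$. Since the centers have average zero,

$$\frac1N\sum_j(\mathbb E_jX)^2\le\frac1N\sum_j(\mathbb E_jX-\xi)^2\le e(L+\log N)\langle m,u^2\rangle. \tag{4.8}$$

Next, consider the smallest interval containing the values of $X$ under $\nu_j$, and let $\xi_j$ be its point closest to $0$. On the support of $\nu_j$ we have $(X-\xi_j)^2\le X^2-\xi_j^2$. The ordering of the pieces gives

$$\xi_j^2\ge\mathbb E_{j-1}X_+^2+\mathbb E_{j+1}X_-^2,$$

where $X_\pm$ are the positive and negative parts of $X$, and $\mathbb E_0=\mathbb E_{N+1}=0$. The resulting sum telescopes:

$$\sum_j\operatorname{Var}_{\nu_j}X\le\mathbb E_NX_+^2+\mathbb E_1X_-^2\le\sqrt{N\,\mathbb EX_+^4}+\sqrt{N\,\mathbb EX_-^4}\le\sqrt{2N\,\mathbb EX^4}.$$

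Dividing by $N$ and adding (4.8) proves (4.7).

Given $v\in\mathcal V$, apply (4.7) with $u_i=\langle v_i,\sigma\rangle$, and average over $\sigma\in\{-1,1\}^n$. Here $X=\langle Z,\sigma\rangle$, so the average of $X^2$ is $|Z|^2$ and that of $X^4$ is at most $3|Z|^4$. By concavity of the square root,

$$T\le e(L+\log N)M+\sqrt{6\,\mathbb E|Z|^4/N}. \tag{4.9}$$

If $1\le r\le15$, then $r<3e\log r+4$ and there is nothing to prove. Otherwise, take a maximizing pair in Lemma 4.3 with $p=r-4$. It satisfies $M\ge1$, $r-2\le T/M\le r$ and $\mathbb E|Z|^4\le(r+3)T^2$. Dividing (4.9) by $M$, we get

$$r-2\le e(L+\log N)+r\sqrt{6(r+3)/N}.$$

Choose $N=\lceil r^3/5\rceil\le r^3/4.9$. The last term is then at most $6$, and $e\log N<3e\log r-4$. $\square$

We can now prove the concavity theorem.

**Theorem 4.7.** *If the generalized polynomial $P$ is $(q,L)$-concave, then*

$$\rho(P)\le q\,(1+70\sqrt L+eL),$$

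*with strict inequality when $L>0$. If $L\ge1$, we also have $\rho(P)<q\,(eL+3e\log L+45)$.*

**Proof.** Replacing $P$ by $P\circ\varphi_q$, we may assume $q=1$. We may also assume $r=\rho(P)>1$, so that $L>0$. If $r\le3$, Proposition 4.4 gives $r-1<14\sqrt L$, and both assertions hold.

Suppose that $r>3$. By Lemmas 3.1 and 3.2, $P\circ\varphi_{r/3}$ has index $3$ and is $(1,3L/r)$-concave. Applying Proposition 4.4 to it, we get $r\le135L$. Proposition 4.6 then gives

$$r-1-eL<\min(r,\ 3e\log r+3)\le6\sqrt r<70\sqrt L.$$

For the middle inequality, use the first term of the minimum when $r\le36$ and the second when $r\ge36$. The last assertion follows by inserting $r\le135L$ into the logarithm in Proposition 4.6. $\square$

## 5. $l_p$-constrained maximization of generalized polynomials of arbitrary degree

We now turn to the following problem.

*Given $p>0$ and a $(q,L)$-concave generalized polynomial $P$, describe the points achieving*

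$$\max_{x\in S^n_{p,+}}P(x). \tag{5.1}$$

Solutions exist by compactness. They are the images under $\varphi_p$ of the *maxima* of $\Phi=\log P\circ\varphi_p$ on the simplex $S^n_{1,+}$. We allow $\Phi$ to take the value $-\infty$ on the boundary, so that concavity on $\mathcal P_n$ extends to $\mathbb R^n_+$ by continuity. As in [4, Proposition 5.3], positivity comes from an infinite slope at the boundary.

**Proposition 5.1.** *If $p>\rho(P)$, every solution to (5.1) lies in $\mathcal P_n$.*

**Proof.** Suppose that $y$ maximizes $\Phi$ on the simplex and that $I=\{i;\ y_i=0\}$ is not empty. Let $\mathbf 1_I$ be the indicator vector of $I$. Pick $b$ with $\rho(P)<b<p$, and set

$$f(\tau)=\log P\circ\varphi_b\,(y^{b/p}+\tau\mathbf 1_I).$$

This function is concave by Lemma 3.1, and $f(0)=\Phi(y)$ is finite. Since the variables indexed by $I$ occur in $P$, we have $c=f(1)-f(0)>0$. Hence $f(\tau)\ge\Phi(y)+c\tau$ on $[0,1]$.

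Let $y^0$ be a positive point of the simplex, with smallest coordinate $\eta$, and put $y_t=(1-t)y+ty^0$. Then $y_t\ge(1-t)(y+t\eta\mathbf 1_I)$, so that

$$\Phi(y_t)\ge\Phi(y)+c\,(t\eta)^{b/p}+\frac{\deg P}p\log(1-t).$$

As $b/p<1$, this exceeds $\Phi(y)$ for small $t>0$, a contradiction. $\square$

**Theorem 5.2.** *Let $P$ be a $(q,L)$-concave generalized polynomial in which every variable occurs, and let*

$$p\ge q\,(1+70\sqrt L+eL).$$

*Then $\log P\circ\varphi_p$ is concave, the solutions to (5.1) form the image under $\varphi_p$ of a convex set, and every critical point of $P$ on $S^n_{p,+}\cap\mathcal P_n$ is a solution. Except possibly when $L=0$ and $p=q$, the solution is unique, lies in $\mathcal P_n$, and is the only such critical point.*

**Proof.** By Theorem 4.7 and Lemma 3.1, $\Phi$ is concave. Its *maxima* on the simplex thus form a convex set, which contains all its positive critical points. The diffeomorphism $\varphi_p$ of $\mathcal P_n$ maps these critical points onto those of $P$ on the sphere.

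Outside the excepted case, Theorem 4.7 gives $p>\rho(P)$. The *maxima* then lie in $\mathcal P_n$ by Proposition 5.1, and $\Phi$ is strictly concave there. $\square$

The exception is needed, as $x_1^p+x_2^p$ shows. When $p=\deg P$, uniqueness is decided by [4, Theorem 5.7], to which we add nothing.

**Corollary 5.3.** *Let $P$ be homogeneous, with values in $[a,\kappa a]$ on $S^n_{q,+}$ for some $a>0$. Then (5.1) has a unique solution for $p>q\Lambda(\log\kappa)$. In particular, let $(t_{i_1\dots i_h})$ be a symmetric tensor of any order $h\ge2$ with entries in $[1,\kappa]$, and let $p>\Lambda(\log\kappa)$. Then there is exactly one pair $(\lambda,x)\in\mathbb R\times S^n_{p,+}$ such that*

$$\sum_{i_2,\dots,i_h}t_{i\,i_2\dots i_h}\,x_{i_2}\cdots x_{i_h}=\lambda\,x_i^{p-1},\qquad1\le i\le n. \tag{5.2}$$

**Proof.** If $P$ has degree $h$, then (1.1) holds with $L=\log\kappa$ and $W(y)=\log(\kappa a)+\frac hq\log\sum y_i$. So Theorem 5.2 applies.

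The form $\sum t_{i_1\dots i_h}x_{i_1}\cdots x_{i_h}$ takes values in $[1,\kappa]$ on $S^n_{1,+}$. The left-hand side of (5.2) is positive and $p>1$, so any solution $x$ is positive. The solutions are therefore exactly the critical points of this form on $S^n_{p,+}\cap\mathcal P_n$. $\square$

**Remark 5.4.** Suppose that $P$ is obtained from $Q$ by multiplying each coefficient by a number in $[1,\kappa]$. For each $\theta$, the density of the measure attached to $P$ with respect to the one attached to $Q$ lies in some interval $[c,\kappa c]$. Arguing as in [14], we get

$$C_P\preceq\kappa c\,C_Q\preceq\kappa c\,\rho(Q)\operatorname{diag}(m_Q)\preceq\kappa\rho(Q)\operatorname{diag}(m_P).$$

So $p>\kappa$ also suffices for (5.2). This is preferable when $\kappa$ is moderate, since our lower-order constants have not been optimized.

The next two propositions show how far the preceding results are sharp.

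**Proposition 5.5.** *Let $q>0$, $L\ge0$ and $0<p<q\,(1+\max(\sqrt L,eL))$. There is a $(q,L)$-concave generalized polynomial in two variables for which (5.1) has at least two solutions.*

**Proof.** Composing with $\varphi_{1/q}$ reduces the question to $q=1$. Let $r=1+\max(\sqrt L,eL)$ and

$$P(x)=x_2(1+c\,x_1^r),\qquad c=\min_{0<y<1}\frac{(1-y)^{-1/p}-1}{y^{r/p}}.$$

Since $p<r$, the quotient tends to infinity at both endpoints, so the minimum is attained and positive. Writing $y=x_1^p$, we see that $P\le1$ on $S^2_{p,+}$. Equality holds at $y=0$ and at any minimizing $y$.

It remains to check (1.1). The function $\log x_2$ is concave and $c$ can be scaled away, so it is enough to consider

$$\log(1+x^r)=\max_{0\le t\le1}\Big\{(r-1)\,t\log t-(1-t)\log(1-t)+r\,t\log\frac xt\Big\}.$$

The last term is jointly concave in $(t,x)$. Suppose that $k$ is continuous, that $0\le k(t)-t\log t\le\eta$, and that $(r-1)k(t)-(1-t)\log(1-t)$ is concave. Substituting $k(t)$ for $t\log t$ in the first term then produces a concave function of $x$, which lies between $\log(1+x^r)$ and $\log(1+x^r)+(r-1)\eta$.

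One choice is $k=0$, with $\eta=1/e$. For a second choice, when $r>1$, let $\eta=1-1/r$ and

$$k(t)=t(1+\log\eta)\ \text{ on }[0,\eta],\qquad k(t)=t\log t+\eta\ \text{ on }[\eta,1].$$

This function is $C^1$, and the required concavity holds because $(r-1)/t\le1/(1-t)$ for $t\ge\eta$. Thus (1.1) holds with the constant $\min\{(r-1)/e,\ (r-1)^2\}\le L$. $\square$

**Proposition 5.6.** *Let $0<c<e$. For every sufficiently large $\kappa$, there are an exponent $p\ge c\log\kappa$ and a symmetric tensor with entries in $[1,\kappa]$ whose form has at least two maxima on $S^n_{p,+}$. The order and the dimension depend on $\kappa$.*

**Proof.** Fix $a\in(1,2)$ with $e/a>c$. For a large integer $k$, put $p=k/a$, $\nu=\lceil k/e\rceil\le p$ and $K=ke^\nu$. Let $N\ge k$ be an integer, $h=\nu N$ and $B=N^k(\nu/p)^a$. In the variables $x_0,\dots,x_N$, with $u=x_1+\dots+x_N$, consider

$$P_\tau=(x_0+u)^h+K\big[(1-\tau)u^h+\tau B\,x_0^ku^{h-k}\big],\qquad0\le\tau\le1.$$

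The entries of the associated symmetric tensor are $1$, $1+K(1-\tau)$ and $1+K\tau B/\binom hk$. As $N\to\infty$, the ratio $B/\binom hk$ has a limit not exceeding $k!/\nu^k\le k!\,(e/k)^k\le e\sqrt k$. We can therefore fix $N$ so that all entries lie in $[1,\kappa_k]$, where $\kappa_k=1+3K\sqrt k$.

We have $\log\kappa_k=k/e+O(\log k)$, so $p\ge c\log\kappa_{k+1}$ for large $k$. As every large $\kappa$ lies in some $[\kappa_k,\kappa_{k+1}]$, it suffices to find $\tau$ for which $P_\tau$ has two *maxima*.

Since $p>1$ and $P_\tau$ increases strictly with $u$, every *maximum* has $x_1=\dots=x_N$. Parametrize such points by $x_0^p=w/H$, where $H=h/p$ and $0\le w\le H$. Hölder's inequality gives

$$(x_0+u)^h\le(N+1)^{h(1-1/p)}\le e^\nu N^{h(1-1/p)}.$$

Hence, up to an error of at most $1/k$, the quotient $P_\tau/(KN^{h(1-1/p)})$ equals

$$(1-\tau)(1-w/H)^H+\tau w^a(1-w/H)^{H-a}.$$

As $k\to\infty$ we have $H\to\infty$, and the difference between this expression and

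$$f_\tau(w)=e^{-w}(1-\tau+\tau w^a)$$

tends to zero uniformly in $\tau$ and $w$. Indeed, the convergence is locally uniform, and both functions are bounded by $(1+w^a)e^{-w/2}$ once $H\ge2a$.

Now $e^wf_\tau'(w)=\tau(aw^{a-1}-w^a)-(1-\tau)$ is negative if $\tau=0$, and strictly increasing on $(0,a-1)$ otherwise. Thus $w_0=(a-1)/2$ is never a *maximum* of $f_\tau$. By compactness, $\max f_\tau-f_\tau(w_0)$ is bounded away from zero. Moreover, $f_0$ is maximal only at $0$, and $f_1$ only at $a$.

For large $k$, it follows that $w_0$ never corresponds to a *maximum* of $P_\tau$, that $P_0$ has a *maximum* with $w<w_0$, and that $P_1$ has one with $w>w_0$. Consider the set of $\tau$ admitting a *maximum* with $w\le w_0$, and the set of those admitting one with $w\ge w_0$. They are closed, non-empty, and cover $[0,1]$. They must intersect, and a common value of $\tau$ gives two *maxima*. $\square$

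To summarize, among symmetric tensors with entries in $[1,\kappa]$, the supremum of the exponents $p$ at which uniqueness can fail is $(e+o(1))\log\kappa$.

## 6. An extension to products of spheres

Partition the indices into blocks $J_1,\dots,J_d$, and allow one exponent per block. For $\mathbf p=(p_1,\dots,p_d)\in\mathcal P_d$, define $\varphi_{\mathbf p}(y)_i=y_i^{1/p_j}$ for $i\in J_j$, and call $P$ $(\mathbf q,L)$-concave if $P\circ\varphi_{\mathbf q}$ is $(1,L)$-concave. The problem becomes

$$\max\Big\{P(x);\ x\in\mathbb R^n_+,\ \sum_{i\in J_j}x_i^{p_j}=1\text{ for }1\le j\le d\Big\}. \tag{6.1}$$

Equivalently, we maximize $R=P\circ\varphi_{\mathbf p}$ on a product of simplices $\Sigma$.

**Theorem 6.1.** *Let $P$ be a $(\mathbf q,L)$-concave generalized polynomial, and suppose that*

$$\beta:=\Lambda(L)\,\max_j\frac{q_j}{p_j}\ \le\ 1.$$

*Then $\rho(R)\le\beta$, and $\log R$ is concave. If $L>0$ or $\beta<1$, Problem (6.1) has a unique solution. It lies in $\mathcal P_n$ and is the only positive critical point of $P$ on the constraint set.*

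**Proof.** Let $b>\rho(P\circ\varphi_{\mathbf q})$ and $s=b\max_jq_j/p_j$. The function $\log P\circ\varphi_{b\mathbf q}$ is concave and non-decreasing. Composing it with the concave maps $y_i\mapsto y_i^{bq_j/(sp_j)}$ gives $\log R\circ\varphi_s$, which is therefore concave. By Lemma 3.1,

$$\rho(R)\le\rho(P\circ\varphi_{\mathbf q})\max_j\frac{q_j}{p_j}.$$

Theorem 4.7 now gives $\rho(R)\le\beta$, and $\rho(R)<1$ if $L>0$ or $\beta<1$.

The proofs of Proposition 5.1 and Theorem 5.2 use only that the simplex is a compact affine section of $\mathbb R^n_+$ meeting $\mathcal P_n$. They apply to $R$ on $\Sigma$, with exponent $1$. $\square$

**Remark 6.2.** Suppose that $P$ is homogeneous of degree $h_j$ in the block $J_j$ for each $j$, and that its values on the product of the non-negative $l_{q_j}$-spheres lie in $[a,\kappa a]$ with $a>0$. Comparison with $a\prod_j\|x_{J_j}\|_{q_j}^{h_j}$ shows that $P$ is $(\mathbf q,\log\kappa)$-concave. Uniqueness then holds when $p_j>q_j\Lambda(\log\kappa)$ for all $j$, however large $\sum h_j/p_j$ may be.

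## 7. Finding the maximum by a multiplicative iteration

The power method need not increase the criterion [4, Examples 7.1 and 7.2]. We use instead the iteration of Baum and Eagon [5]. For positive $y\in\Sigma$, let

$$m_i(y)=y_i\frac{\partial\log R}{\partial y_i}(y),\qquad a_j(y)=\sum_{i\in J_j}m_i(y).$$

Starting from any positive $y^{(0)}\in\Sigma$, set

$$y^{(k+1)}_i=\frac{m_i(y^{(k)})}{a_j(y^{(k)})},\qquad i\in J_j. \tag{7.1}$$

Monotonicity of this scheme is classical, and the entropy comparison below is the one underlying entropic independence [3]. What Theorem 6.1 adds is a rate that does not depend on the degree.

**Proposition 7.1.** *In the setting of Theorem 6.1, assume $\beta<1$. Let $y^*$ be the maximum of $R$ on $\Sigma$, and put $m^*=m(y^*)$ and $\mathcal E_k=\langle m^*,\log(y^*/y^{(k)})\rangle$. Then $R(y^{(k)})$ is non-decreasing, $y^{(k)}$ tends to $y^*$, and*

$$0\le\log\frac{R(y^*)}{R(y^{(k)})}\le\mathcal E_k\le\beta^k\mathcal E_0.$$

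**Proof.** Convexity of $\theta\mapsto\log R(e^\theta)$ and concavity of $\log R\circ\varphi_\beta$ give, for positive $y$, $y'$ and $z$,

$$\log\frac{R(y')}{R(y)}\ge\Big\langle m(y),\log\frac{y'}y\Big\rangle,\qquad\beta\log\frac{R(yz^{1/\beta})}{R(y)}\le\langle m(y),z-\mathbf 1\rangle. \tag{7.2}$$

For $y=y^{(k)}$ and $y'=y^{(k+1)}$, the right-hand side of the first inequality is a positive combination of relative entropies. This proves monotonicity. Since $y^*$ is critical, $m_i^*=a_j^*y_i^*$ on $J_j$, where $a_j^*=a_j(y^*)$. Hence $\mathcal E_k$ is also such a combination, with the fixed weights $a_j^*$.

Let $y=y^{(k)}$, $m=m(y)$ and $z=m^*/m$. Apply the first inequality in (7.2) from $y^*$ to $yz^{1/\beta}$, and combine it with the second. We get

$$\sum_i\Big(m_i^*\log\frac{m_i^*}{m_i}-m_i^*+m_i\Big)+\beta\log\frac{R(y^*)}{R(y)}\le\beta\,\mathcal E_k.$$

By (7.1), and with $a_j=a_j(y)$, the sum equals

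$$\mathcal E_{k+1}+\sum_j\Big(a_j^*\log\frac{a_j^*}{a_j}-a_j^*+a_j\Big)\ \ge\ \mathcal E_{k+1}\ \ge\ 0.$$

The stated bounds follow. Since the relative entropies in $\mathcal E_k$ tend to zero, $y^{(k)}$ tends to $y^*$. $\square$

## 8. Conclusion

For a generalized polynomial, a bounded departure $L$ from log-concavity in the variables $x_i^q$ is removed by multiplying the exponent $q$ by a factor depending only on $L$. The best such factor lies between $1+\max(\sqrt L,eL)$ and $1+70\sqrt L+eL$, and it equals $eL+O(\log L)$ for large $L$.

We have not determined its exact value at a given $L>0$. The binomial $1+x^r$ gives equality in the bound on $g$ in Lemma 4.3 and underlies Proposition 5.5, so it is natural to ask whether it is extremal for every $L$. A positive answer would lower the constants considerably and make the criterion useful at moderate degrees as well.
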